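# Universal Approximation of Structural Causal Models with Cycles and Latent Confounders by Globally Compatible Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which causal models with feedback can be represented by neural networks. In the framework of *modular structural causal models (mSCM)* the hidden units of a network count as causal variables, so the network must remain solvable when any set of them is intervened upon. Existing constructions ensure this by contractivity, which limits the strength of the feedback. We prove a universal approximation theorem without this limitation. A differentiable, non-degenerate, uniquely solvable mSCM is a limit of neural mSCMs over the same causal graph if and only if its loop determinants are positive, which is automatic for bounded mechanisms. For bounded mechanisms with additive noise, continuity suffices if we allow extra edges that leave all σ-separations unchanged. One network approximates all interventional and counterfactual distributions at once. Finally, under Lipschitz assumptions, deep mechanisms can be unfolded exactly into a globally compatible network with two nodes per gate.

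## 1 INTRODUCTION

Good approximations of the parts of a feedback system need not fit together. In an acyclic structural causal model one can replace each mechanism by a neural network, and the result is again a causal model. This underlies the expressiveness theorems for neural causal models [9, 16, 19]. With cycles, an arbitrarily small change of the mechanisms can create additional solutions, and the equations then no longer determine the effects of interventions.

Forré and Mooij [5, 6] handle cycles by requiring a *globally compatible* system of solutions for all loops. They propose neural networks as a general way of building such models, on the grounds that networks are universal approximators and that their hidden units can serve as nodes of an extended causal model [6, Section C]. They obtain compatibility from a norm bound on the weights. This leaves open whether one can have universality and compatibility together.

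Later neural methods for cyclic causal discovery retain contractivity [13, 14, 17]. The theory of recurrent and equilibrium networks offers other sufficient conditions for unique solvability, such as monotonicity or sign conditions on principal minors [4, 7, 18]. To our knowledge, none of these classes has been shown to be universal for cyclic causal models.

There are two difficulties. A network typically approximates a function through large terms that nearly cancel, and an intervention on a hidden unit destroys the cancellation. Moreover, unique solvability is neither a convex condition nor an open one in the uniform topology, so non-smooth mechanisms cannot simply be mollified.

Our first contribution is a network with one hidden layer in which an intervention on a hidden unit can only damp the system. It approximates every differentiable simple mSCM with positive loop determinants and respects its causal graph. Among non-degenerate models, positivity is also necessary.

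Our second contribution is a smoothing theorem. A continuous model with bounded mechanisms that stays uniquely solvable under shift interventions is approximated by smooth models whose Jacobian is *triangular at every solution*. This extends universality to non-smooth and degenerate models.

Our third contribution concerns size. If the mechanisms are given by deep networks, then twice as many units suffice to make every unit a causal variable, with no approximation error.

The proofs are in the Supplementary Material.

## 2 THEORY

### 2.1 SIMPLE MODULAR STRUCTURAL CAUSAL MODELS

Throughout, $\|\cdot\|$ is the maximum norm and $[t]_R:=\max(-R,\min(R,t))$.

**Definition 2.1 (Simple mSCM, cf. [2]).** Let $G$ be a directed graph on a finite set $V\,\dot\cup\,U$, without self-loops and without edges into $U$. A *model over $G$* consists of independent real noise variables $(E_u)_{u\in U}$ and continuous mechanisms $f_v:\mathbb R^{\mathrm{Pa}(v)}\to\mathbb R$, $v\in V$. For $z=(x,e)\in\mathbb R^V\times\mathbb R^U$ define the *residuals*
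$$r_v(z):=x_v-f_v(z_{\mathrm{Pa}(v)}).$$
The model is *simple* if, for every $S\subseteq V$ and every value $z_{\setminus S}$ of the remaining coordinates, the system $r_S(z)=0$ has exactly one solution $x_S=g_S(z_{\setminus S})$. We call the nodes in $S$ *free* and those in $V\setminus S$ *frozen*.

**Remark 2.2.** By uniqueness, the solution for $S$ restricts to the solution for each $S'\subseteq S$. This is the global compatibility of [6, Definition 2.4]. A noise node with several children is a latent confounder. The outcome of the perfect intervention $\mathrm{do}(x_I)$ is $g_{V\setminus I}(x_I,E)$.

**Definition 2.3.** A simple mSCM is called:

1. *bounded* if every $f_v$ is bounded on $\mathbb R^V\times[-\rho,\rho]^U$ for each $\rho$;
2. *shift-stable* if all its subsystems still have at most one solution after an arbitrary constant is added to any one mechanism;
3. *non-degenerate* if the $f_v$ are $C^1$ and, for all $S$, the *loop determinant* $\det(\partial r_S/\partial x_S)$ is non-zero wherever $r_S=0$;
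4. *regular* if, in addition, these determinants are positive.

**Remark 2.4.**

1. A simple mSCM in which every node has a private additive noise term is shift-stable, because a shift is just another value of that noise. Confounders may enter non-linearly.
2. A bounded non-degenerate mSCM is regular. Indeed, $x_S\mapsto r_S$ is a bounded perturbation of the identity, so it has degree one, and it has a single zero.

### 2.2 NEURAL MSCMS

We fix a non-decreasing Lipschitz activation function $h$ of one of two types:

- a *sigmoid*, which is bounded, non-constant and $C^1$;
- a *rectifier*, whose derivative has limits $\alpha_-<\alpha_+$ at $-\infty$ and $+\infty$.

This includes tanh, the logistic function, ReLU, leaky ReLU and softplus.

**Definition 2.5 (Neural mSCM).** Let $0<\rho\le R$. A *network over $G$* has input nodes $\bar e_u\in[-\rho,\rho]$, finitely many hidden nodes $y_{v,j}\in\mathbb R$, and observed nodes $x_v\in[-R,R]$. Writing $\bar z=(x,\bar e)$, its equations are
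$$\bar e_u=[e_u]_\rho,\qquad y_{v,j}=h\big(a_{v,j}\cdot(x_v,\bar z_{\mathrm{Pa}(v)})+b_{v,j}\big),\qquad x_v=\Big[c_v+\sum_j w_{v,j}\,y_{v,j}\Big]_R .$$
It is a *neural mSCM* if it is simple as a model on all of these nodes. That is, after any set of nodes is frozen at any values in their spaces, the remaining equations have exactly one solution.

For $S\subseteq V$ we write $\tilde g_S$ for the solution $x_S$ when only $V\setminus S$ is frozen. These are the mechanisms of the marginalised model on $V$.

The hidden units of $v$ read $x_v$ itself. This recurrence disappears under marginalisation, since $\tilde g_{\{v\}}$ depends on $z_{\mathrm{Pa}(v)}$ only. The marginalised model is therefore a model over $G$.

**Example 2.6.** Hidden units cannot be turned into nodes naively. Take $X_2=X_1$ and $X_1=1+2Y_1-2Y_2$, where $Y_1=Y_2=\mathrm{ReLU}(X_2)$. The model on $(X_1,X_2)$ is simple. After freezing $Y_2=0$ we obtain $x=1+2\,\mathrm{ReLU}(x)$, which has no solution.

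**Example 2.7.** The norm bound of [6, Theorem C.1] prevents this, at the cost of expressiveness. Consider the bounded regular model
$$X_1=-\tanh(4X_2)+E_1,\qquad X_2=\tanh(4X_1)+E_2 .$$
Suppose that two disjoint feed-forward networks $\tilde f_1,\tilde f_2$ approximate the mechanisms within $1/10$ on $[-2,2]$ at $e=0$. Suppose also that the update map on their common strongly connected component is an $\ell_p$-contraction.

Take two copies of this component, and swap the two copies of $x_2$ wherever they are read. The result is still an $\ell_p$-contraction, so $(\tilde f_2\circ\tilde f_1)^2$ has only one fixed point. But this map sends each of the intervals $[\frac12,2]$ and $[-2,-\frac12]$ into itself, a contradiction.

### 2.3 UNIVERSAL APPROXIMATION

**Definition 2.8.** A simple mSCM is *neurally approximable over* a graph $G'$ if, for all $\rho,\varepsilon>0$, there is a neural mSCM over $G'$ such that
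$$\|\tilde g_S(z_{\setminus S})-g_S(z_{\setminus S})\|\le\varepsilon\qquad\text{for all } S\subseteq V\text{ and all }\|z_{\setminus S}\|\le\rho .$$

Let $\mathrm{Sc}(v)$ be the strongly connected component of $v$. Let $\bar G$ be the graph in which the parents of $v$ are all other nodes of $\mathrm{Sc}(v)\cup\mathrm{Pa}(\mathrm{Sc}(v))$. The graphs $G$ and $\bar G$ have the same acyclification, and hence the same σ-separations [2, 5].

**Theorem 2.9 (Universal Approximation, see Section D).** *Let $M$ be a simple mSCM over $G$.*

1. *If $M$ is non-degenerate, then it is neurally approximable over $G$ if and only if it is regular. In particular, every bounded non-degenerate $M$ is neurally approximable over $G$.*
2. *If $M$ is bounded and shift-stable, then it is neurally approximable over $\bar G$. In particular, this holds for every bounded $M$ with additive noise.*

Choosing $\rho$ with $\mathbb P(\|E\|>\rho)\le\varepsilon$ and running both models on the same noise gives the following.

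**Corollary 2.10.** *Let $M$ be regular, or bounded and shift-stable. Fix $\varepsilon>0$ and a bounded range of intervention values. There is a neural mSCM such that, with probability at least $1-\varepsilon$, the outcomes of the two models differ by at most $\varepsilon$ under all perfect interventions in this range simultaneously. Hence their observational, interventional and joint counterfactual distributions are within Lévy–Prokhorov distance $\varepsilon$.*

## 3 CONSTRUCTION

We work on a box $Q=[-R,R]^V\times[-\rho,\rho]^U$ and pass through an implicit form of the structural equations.

### 3.1 SMOOTHING

**Definition 3.1 (Implicit Model).** An *implicit model over $G$* is a family $\varphi=(\varphi_v)_{v\in V}$ of $C^1$ functions near $Q$ such that:

1. $\varphi_v$ depends only on $x_v$ and $z_{\mathrm{Pa}(v)}$;
2. for all $S$, we have $\det(\partial\varphi_S/\partial x_S)>0$ at every zero of $\varphi_S$ in $Q$.

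For any family of functions $\varphi$, a point $z\in Q$ is an *$S$-equilibrium* if, for all $v\in S$,
$$\varphi_v(z)>0\ \Rightarrow\ x_v=-R,\qquad\qquad \varphi_v(z)<0\ \Rightarrow\ x_v=R .$$

Equivalently, $x_v=[x_v-\varphi_v(z)/C]_R$ for any $C>0$. Only the signs of the $\varphi_v$ matter. The residuals of a regular mSCM form an implicit model. For continuous mechanisms we have to construct one.

**Theorem 3.2 (Smoothing, see Section A).** *Let $M$ be a bounded shift-stable simple mSCM over $G$. For every $Q$ and $\varepsilon>0$ there is an implicit model $\varphi$ over $\bar G$ with $|\varphi_v-r_v|\le\varepsilon$ on $Q$. Moreover, for a fixed ordering of $V$, the matrix $\partial\varphi_S/\partial x_S$ is triangular with positive diagonal at every zero of $\varphi_S$ in $Q$.*

Thus even strong feedback is a uniform limit of smooth models whose linearisation at every solution is acyclic.

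### 3.2 LAYERS THAT ARE DAMPED BY INTERVENTIONS

The determinant condition concerns only the solution sets. We first upgrade it to an inequality on the whole box. Here and below, $\Delta$ denotes the difference of a quantity between two points.

**Lemma 3.3 (Restoring Forces, see Section B).** *For every implicit model $\varphi$ there are $\mu>0$ and $C^1$ functions $F_v$, with the same arguments and the same signs on $Q$ as the $\varphi_v$, with the following property. For any two distinct points of $Q$ with the same noise coordinates, some $v$ satisfies*
$$\Delta x_v\,\Delta F_v\ge\mu\|\Delta x\|^2\qquad\text{and}\qquad|\Delta x_v|\ge\mu\|\Delta x\|. \tag{1}$$

**Lemma 3.4 (Aligned Layers, see Section C).** *Let $F(t,z')$ be $C^1$ near a compact box, where $t$ is a scalar, and let $\eta>0$. There are $C>0$ and a finite sum $N=c+\sum_j\psi_j$ of units $\psi_j=w_j\,h(a_j\cdot(t,z')+b_j)$ such that:*

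1. *$Ct-N-F$ has supremum norm and Lipschitz constant at most $\eta$ on the box;*
2. *each $\psi_j$ is a non-decreasing function of a linear form $t+\beta_j\cdot z'$ with $\|\beta_j\|_1\le\eta$.*

We apply this to $F_v$ with $t=x_v$ and use the equation $x_v=[N_v/C_v]_R$. All units of $v$ then feed $x_v$ back to itself positively, and the mechanism is encoded in the small imbalance between $x_v$ and $N_v/C_v$. Freezing a unit removes positive feedback, so it damps the node. This resembles the tuned feedback in models of neural integrators [15].

**Theorem 3.5 (see Section C).** *For every implicit model $\varphi$ over $G$ and every $\varepsilon>0$ there is a neural mSCM over $G$ such that $\|\tilde g_S(z_{\setminus S})-x_S\|\le\varepsilon$ for every $S$ and every $S$-equilibrium $z$ of $\varphi$.*

**Remark 3.6.** The proof allows arbitrary constants to be added to the outputs of the hidden units. Each of them may therefore have its own additive noise outside the activation function, without loss of unique solvability.

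### 3.3 UNFOLDING DEEP MECHANISMS

Suppose that $f_v$ is computed by a circuit with $n=n_v$ gates,
$$s_j=\gamma_j(z_{\mathrm{Pa}(v)},s_1,\dots,s_{j-1}),\qquad f_v=s_n ,$$
for example the neurons of a deep network. We let the computation run as a small difference between two copies of $x_v$. Introduce real nodes $y_j^+,y_j^-$ and abbreviate
$$m_0:=x_v,\qquad m_j:=\frac{y_j^++y_j^-}{2},\qquad \hat s_j:=\frac{y_j^+-y_j^-}{2\varepsilon_j}.$$
The *unfolded model* has the equations
$$y_j^\pm=m_{j-1}\pm\varepsilon_j\,\gamma_j(z_{\mathrm{Pa}(v)},\hat s_1,\dots,\hat s_{j-1}),\qquad x_v=(1-\tau)\,m_n+\tau\,\hat s_n . \tag{2}$$
Each new node is one of the old gates with a linear skip connection.

**Theorem 3.7 (Exact Unfolding, see Section E).** *Let $M$ be a simple mSCM. Suppose that all gates are $L$-Lipschitz and all $g_S$ are $K$-Lipschitz in the frozen observed variables, where $K,L\ge1$. For each $v$ put*
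$$\delta=\frac1{8K},\qquad \Lambda=(8Kn+1)L,\qquad \varepsilon_j=\frac{\delta}{nL\Lambda^{j-1}},\qquad \tau=\frac{\delta}{\Lambda^{n}} .$$
*Then the unfolded model is simple on all its nodes, and its marginalisation to $V$ is exactly $M$.*

No sign condition is needed here, because the nodes are unbounded. If every gate has at most two inputs, every node of the unfolded model has at most six parents.

## 4 CONCLUSION

We showed that neural networks can be universal approximators of cyclic causal models while every neuron remains a variable on which one may intervene. For non-degenerate differentiable models we determined exactly when this is possible, and the causal graph is preserved. For bounded shift-stable models continuity is enough, and the σ-separations of the graph are preserved.

The results concern expressiveness. Theorem 2.9 gives no bound on the width, the weights are finely tuned, and we do not claim that plain fixed-point iteration converges. We have not settled whether shift-stability can be dropped from Theorem 2.9(2), or whether $\bar G$ can be replaced by $G$ there. Networks with unbounded noise inside each activation function are also not covered.

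# SUPPLEMENTARY MATERIAL

## A SMOOTHING OF CONTINUOUS MSCMS

Let $M$ be simple, bounded and shift-stable. The idea is to make the equation of $v$ locally independent of each earlier variable $x_i$ wherever the equation of $i$ nearly holds.

We take a supremum along paths and then mollify, as in converse Lyapunov theorems [3]. Lemma A.1 is a global form of Hicks' perfect stability [10]. Lemma A.3 is in the spirit of the oscillation inequalities for the Skorokhod problem [1].

**Lemma A.1.** *Every $g_A$ is continuous. If $v\notin A$ and the coordinates outside $A\cup\{v\}$ are fixed, then $r_v$ is an increasing function of $x_v$ along the curve $r_A=0$.*

*Proof.* The map $g_A$ is locally bounded and has a closed graph, so it is continuous. Hence $r_v$ is a continuous function of $x_v$ along the curve. Two points of the curve with $r_v=c$ would both solve the system $A\cup\{v\}$ with $f_v$ replaced by $f_v+c$. So this function is injective. It differs from $x_v$ by a bounded function, and therefore it is increasing. ∎

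Fix a strongly connected component $\{1,\dots,n\}$, and retain only its coordinates and those of its parents. Let $Q'$ be a compact box containing the corresponding projection of $Q$ in its interior.

**Definition A.2.** Let $A\subseteq\{1,\dots,n\}$ and $\delta\ge0$. An *$(A,\delta)$-path* is a continuous path $\gamma$ in $Q'$ such that, for every $i\in A$, the coordinate $\gamma_i$ is constant on each interval on which $|r_i\circ\gamma|>\delta$. For $v\notin A$, the path is *$v$-rising* if $\gamma_v$ is non-decreasing and all coordinates outside $A\cup\{v\}$ are constant.

Both properties are preserved under taking subpaths and under concatenation.

**Lemma A.3.** *For all $A$ and $\lambda>0$ there is $\delta>0$ with the following property. Every $(A,\delta)$-path whose coordinates outside $A$ oscillate by at most $\delta$ has diameter at most $\lambda$.*

*Proof.* We use induction on $|A|$. The case $A=\emptyset$ is trivial.

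Let $\pi(z)$ be the point $z$ with $x_A$ replaced by $g_A(z_{\setminus A})$. Then $\pi$ is continuous, and $\pi(z)=z$ if and only if $r_A(z)=0$. So $\|r_A\|$ has no zero on the compact set
$$Y:=\{z\in Q':\|z-\pi(z)\|\ge\lambda/3\}.$$
By uniform continuity there is $\kappa\in(0,\lambda/2]$ such that, for each $z\in Y$, some $i\in A$ satisfies $|r_i|>\kappa$ throughout the closed $\kappa$-ball around $z$ in $Q'$.

Suppose that $\gamma$ is a path as in the statement with diameter greater than $\lambda$. For small $\delta$ the path $\pi\circ\gamma$ has diameter at most $\lambda/3$, because $\pi$ depends only on the coordinates outside $A$. Hence $\gamma$ contains a point $z\in Y$.

Since $\gamma$ leaves the $\kappa$-ball around $z$, it has a subpath of diameter at least $\kappa$ inside this ball. If $\delta\le\kappa$, some coordinate $i\in A$ is constant on that subpath. The subpath is then an $(A\setminus\{i\},\delta)$-path whose other coordinates oscillate by at most $\delta$. For small $\delta$ this contradicts the induction hypothesis, applied with $\kappa/2$. All the restrictions on $\delta$ are independent of $\gamma$. ∎

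**Lemma A.4.** *For all $A$, $v\notin A$ and $\varepsilon>0$ there is $\delta>0$ such that every $v$-rising $(A,\delta)$-path $\gamma:[0,1]\to Q'$ satisfies $r_v(\gamma(1))\ge r_v(\gamma(0))-\varepsilon$.*

*Proof.* We first show, by induction on $|A|$, that $r_v$ is non-decreasing along $v$-rising $(A,0)$-paths.

Let $Z$ be the closed set of times at which $r_A\circ\gamma=0$. By Lemma A.1, $r_v\circ\gamma$ is non-decreasing on $Z$. This settles the case $A=\emptyset$. Near any time outside $Z$, some $\gamma_i$ with $i\in A$ is constant, so $\gamma$ is locally a $v$-rising $(A\setminus\{i\},0)$-path. By induction and continuity, $r_v\circ\gamma$ is non-decreasing on the closure of each component of the complement of $Z$. Two times $s<s'$ either lie in one such component, or can be compared through the first and last points of $Z\cap[s,s']$. This proves the claim.

Now suppose that the lemma fails. Then there are $v$-rising $(A,\delta_m)$-paths $\gamma^m$, with $\delta_m\to0$, along which $r_v$ drops by more than $\varepsilon$. Let $[a_m,b_m]$ be the range of $\gamma^m_v$. For $s\in[0,1]$ choose a point $\zeta^m(s)$ on $\gamma^m$ with $v$-coordinate $a_m+s(b_m-a_m)$, taking the endpoints for $s=0,1$.

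By Lemma A.3, for each $\lambda>0$ there is $\lambda'>0$ with the following property. For all large $m$ and all $|s-s'|\le\lambda'$, the whole subpath between $\zeta^m(s)$ and $\zeta^m(s')$ has diameter at most $\lambda$. The diagonal argument of Arzelà and Ascoli now gives a subsequence of $\zeta^m$ that converges uniformly to a continuous path $\zeta$.

Let $i\in A$ and $r_i(\zeta(s))\ne0$. For $s'$ near $s$ and large $m$, the subpath between $\zeta^m(s)$ and $\zeta^m(s')$ stays in $\{|r_i|>\delta_m\}$. Therefore $\zeta_i(s')=\zeta_i(s)$. So $\zeta$ is a $v$-rising $(A,0)$-path along which $r_v$ drops by at least $\varepsilon$. This contradicts the first part. ∎

*Proof of Theorem 3.2.* Put $A_v:=\{1,\dots,v-1\}$ and $\varepsilon_n:=\varepsilon/2$. For $v=n,\dots,1$, take $\delta_v$ from Lemma A.4 for $(A_v,v,\varepsilon_v)$ and put $\varepsilon_{v-1}:=\min(\varepsilon_v,\delta_v/3)$. On $Q'$ define
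$$W_v(z):=\sup\big\{r_v(\gamma(0)):\ \gamma\text{ is a $v$-rising }(A_v,\delta_v)\text{-path with }\gamma(1)=z\big\}.$$
Constant paths and Lemma A.4 give $r_v\le W_v\le r_v+\varepsilon_v$. The admissible paths form a closed subset of $C([0,1],Q')$. Hence the sets $\{W_v>c\}$ are analytic, and $W_v$ is Lebesgue measurable.

Appending a segment to a path shows two further properties:

(a) $W_v$ is non-decreasing in $x_v$.

(b) For $i<v$, $W_v$ is constant on every segment in direction $i$ on which $|r_i|\le\delta_v$. Indeed, such a segment may be traversed in either direction.

Choose $\kappa>0$ so that the $3\kappa$-neighbourhood of $Q$ lies in $Q'$ and each $r_i$ changes by at most $\varepsilon_1/2$ over distances up to $3\kappa$ in $Q'$. Let $k$ be a smooth probability density supported in the $\kappa$-ball. Put
$$\varphi_v:=W_v*k+\frac{\varepsilon_1}{2R}\,x_v .$$
This function is smooth near $Q$ and satisfies $|\varphi_v-r_v|\le2\varepsilon_v\le\varepsilon$ on $Q$. By (a), $\partial\varphi_v/\partial x_v>0$.

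Let $z\in Q$, $i<v$ and $\varphi_i(z)=0$. Then $|r_i|\le3\varepsilon_i\le\delta_v$ on the $3\kappa$-ball around $z$. By (b), $W_v$ does not depend on $x_i$ in this ball, so $\partial\varphi_v/\partial x_i(z)=0$.

Carry this out for every strongly connected component. Each $\varphi_v$ depends only on its own component and the parents of that component. Order the components with descendants first. Then at every zero of $\varphi_S$ the matrix $\partial\varphi_S/\partial x_S$ is upper triangular with positive diagonal. ∎

## B RESTORING FORCES

A *P-matrix* is a square matrix whose principal minors are all positive. We use the following classical result.

**Theorem B.1 (Gale and Nikaidô [8], see also [11]).** *If $F$ is $C^1$ near a box in $\mathbb R^V$ and its Jacobian is a P-matrix throughout the box, then $\max_v\Delta x_v\,\Delta F_v>0$ for any two distinct points of the box.*

*Proof of Lemma 3.3.* Write $J_S:=\partial\varphi_S/\partial x_S$, with $\det J_\emptyset:=1$. By compactness there is $\theta>0$ such that, for all $S$, we have $\det J_S>0$ at all points of $Q$ with $\|\varphi_S\|\le\theta$.

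Take an odd non-decreasing $C^1$ function $\Theta$ with $\Theta'(0)>0$ and $\Theta=1$ on $[1,\infty)$. Put
$$T_v:=\Theta(\varphi_v/\theta),\qquad F_v:=T_v\Big(1+\frac{T_v\,x_v}{4R}\Big).$$
Then $F_v$ has the arguments and the sign of $\varphi_v$. With $\mathbf 1_v$ the $v$-th unit vector,
$$\nabla_xF_v=p_v\nabla_x\varphi_v+q_v\mathbf 1_v,\qquad p_v=\Big(1+\frac{T_vx_v}{2R}\Big)\frac{\Theta'(\varphi_v/\theta)}{\theta},\qquad q_v=\frac{T_v^2}{4R}.$$
The numbers $p_v,q_v$ are non-negative and not both zero. Moreover, $p_v>0$ implies $|\varphi_v|<\theta$.

Expanding by rows gives
$$\det\frac{\partial F_S}{\partial x_S}=\sum_{S'\subseteq S}\ \det J_{S'}\prod_{v\in S'}p_v\prod_{v\in S\setminus S'}q_v .$$
All terms are non-negative, and the term with $S'=\{v\in S:p_v>0\}$ is positive. So $\partial F/\partial x$ is a P-matrix on $Q$.

Next, the ratio $\max_v\Delta x_v\Delta F_v/\|\Delta x\|^2$ has a positive lower bound $\mu_0$ over pairs of distinct points with the same noise coordinates. Otherwise, take a convergent sequence of pairs along which it tends to zero. If the two limit points differ, this contradicts Theorem B.1. If they coincide, then along a subsequence $\Delta x/\|\Delta x\|\to\xi$, and $\max_v\xi_v(H\xi)_v=0$ for the Jacobian $H=\partial F/\partial x$ at the limit. This contradicts Theorem B.1 for the linear map $H$.

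Let $L\ge1$ be a Lipschitz constant of $F$ on $Q$. A maximising $v$ satisfies $|\Delta x_v|\ge\mu_0\|\Delta x\|/L$. So (1) holds with $\mu=\mu_0/L$. ∎

## C NEURAL NETWORKS UNDER INTERVENTIONS

**Lemma C.1.** *Let $p$ be a polynomial and $I$ a compact interval. For all sufficiently large $\lambda$, the function $\lambda s+p(s)$ can be approximated arbitrarily well on $I$, in supremum norm and in Lipschitz constant, by a constant plus a finite sum of non-decreasing units $w\,h(as+b)$.*

*Proof.* It suffices to approximate the derivative in $L^\infty(I)$.

Let $h$ be a sigmoid. Take $\lambda$ so large that $q:=\lambda+p'>0$ on $I$, and extend $q$ to a non-negative continuous function of compact support. After normalisation, the kernels $a\,h'(a\,\cdot)$ form an approximate identity as $a\to\infty$. So their convolutions with $q$ converge uniformly to $q$. For fixed $a$, Riemann sums approximate the convolution uniformly on $I$, and each summand is the derivative of a non-decreasing unit.

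Let $h$ be a rectifier. For $a\neq0$, the unit $h(a(s-b))/a$ is non-decreasing, with bounded derivative $h'(a(s-b))$. Taking $a=1$ and $b\to-\infty$ shows that non-negative constant derivatives can be approximated. As $a\to\pm\infty$, the derivative tends, uniformly away from $b$, to a step function with jump $\pm(\alpha_+-\alpha_-)$.

Take an equally spaced grid $b_0<\dots<b_m$ spanning $I$. At each $b_k$ with $k\ge1$, place a sufficiently sharp step, with a non-negative weight, whose jump is $p'(b_k)-p'(b_{k-1})$. Each weight is $O(1/m)$. The sum is therefore within $O(1/m)$ of $p'+c_m$, where the constants $c_m$ are bounded independently of $m$. For $\lambda\ge\sup_m c_m$ it remains to add the constant $\lambda-c_m$. ∎

*Proof of Lemma 3.4.* Approximate $-F$ in $C^1$ on the box by a polynomial $P$.

We use the standard decomposition into ridge functions (see [12]). The powers $(t+\beta\cdot z')^m$ with $\|\beta\|_1\le\eta$ span all homogeneous polynomials of degree $m$. Indeed, their span is finite-dimensional, hence closed, and differentiating with respect to $\beta$ at $0$ produces every monomial. So
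$$P=\sum_{l=1}^k p_l(\ell_l),\qquad \ell_l=t+\beta_l\cdot z',\qquad\|\beta_l\|_1\le\eta ,$$
with univariate polynomials $p_l$.

By adding the forms with $-\beta_l$ and zero polynomials, we may assume that $\sum_l\beta_l=0$. Then
$$\sum_l\big(\lambda\ell_l+p_l(\ell_l)\big)=k\lambda\,t+P .$$
Take $\lambda>0$ large enough for all $l$, put $C:=k\lambda$, and apply Lemma C.1 to each summand. ∎

*Proof of Theorem 3.5.* Take $F$ and $\mu$ from Lemma 3.3, and let $0<\eta<\min(\mu,\mu\varepsilon)$. Apply Lemma 3.4 to each $F_v$, with $t=x_v$ and $z'=z_{\mathrm{Pa}(v)}$. This gives $C_v$ and $N_v$, with units $\psi_{v,j}$. The equations $x_v=[N_v/C_v]_R$ define a network over $G$. Write $\tilde F_v:=C_vx_v-N_v$.

*Reduction.* Freeze any set of nodes. The input nodes, frozen or not, take fixed values in $[-\rho,\rho]^U$. The free hidden nodes are functions of $\bar z$ and can be eliminated. Let $S$ be the set of free observed nodes and $B_v$ the set of frozen units of $v$. The remaining equations say that $\bar z$ is an $S$-equilibrium of the functions
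$$F^B_v:=\tilde F_v+\sum_{j\in B_v}\psi_{v,j}+\text{const}.$$

*Existence.* These equations are a fixed-point problem for a continuous self-map of $[-R,R]^S$. Brouwer's theorem gives a solution.

*Uniqueness.* Let $x\ne x'$ be two solutions. If $x_v>x'_v$, then $v\in S$, $x_v>-R$ and $x_v'<R$. Hence $F^B_v(x)\le0\le F^B_v(x')$. By symmetry,
$$\Delta x_v\,\Delta F^B_v\le0\qquad\text{for all }v. \tag{3}$$
Now take $v$ from (1). By Lemma 3.4(1),
$$\Delta x_v\,\Delta\tilde F_v\ge(\mu-\eta)\|\Delta x\|^2>0 .$$
For each unit of $v$ we have $|\beta_j\cdot\Delta z'|\le\eta\|\Delta x\|<|\Delta x_v|$. So its linear form changes in the same direction as $x_v$, and $\Delta x_v\,\Delta\psi_{v,j}\ge0$ by Lemma 3.4(2). Adding these inequalities contradicts (3). Thus the network is a neural mSCM.

*Approximation.* Let $z=(x,e)$ be an $S$-equilibrium of $\varphi$, and hence of $F$. Let $x'$ be the solution of the network for the same $z_{\setminus S}$, with all input and hidden nodes free. The argument for (3) gives
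$$\Delta x_v\,\big(F_v(x,e)-\tilde F_v(x',e)\big)\le0\qquad\text{for all }v,$$
where $\Delta x=x-x'$. Together with (1) and $|F_v-\tilde F_v|\le\eta$, this yields $\mu\|\Delta x\|^2\le\eta\|\Delta x\|$. So $\|\Delta x\|\le\varepsilon$. ∎

## D THE UNIVERSAL APPROXIMATION THEOREM

*Proof of Theorem 2.9(1).* Let $M$ be regular. By uniqueness and the implicit function theorem, each $g_S$ is continuous. Given $\rho$, choose $R\ge\rho$ such that $\|g_S(z_{\setminus S})\|\le R$ for all $S$ and all $\|z_{\setminus S}\|\le\rho$. The residuals form an implicit model over $G$, and these solutions are among its equilibria. Theorem 3.5 gives the required network.

Conversely, let $M$ be non-degenerate and neurally approximable, and suppose that some loop determinant is negative at a solution $z^*$ of $r_S=0$. Fix $z^*_{\setminus S}$. Then $r_S$ has degree $-1$ on a small ball $B$ around $x^*_S$. Take an approximating network with $\rho$ large enough to cover $B$ and $z^*_{\setminus S}$.

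The marginal mechanisms $\tilde g_{\{v\}}$ have closed graphs and compact range, so they are continuous. Extend them to $\mathbb R^S$ by clipping their arguments, and put $\tilde r_v:=x_v-\tilde g_{\{v\}}$. The zeros of $\tilde r_S$ are exactly the solutions of the network with $V\setminus S$ frozen. So there is exactly one.

For small $\varepsilon$ the map $\tilde r_S$ has degree $-1$ on $B$, and its zero therefore lies in $B$. By excision it also has degree $-1$ on all large balls. But it is a bounded perturbation of the identity, which has degree $+1$ there. This is a contradiction. ∎

*Proof of Theorem 2.9(2).* Given $\rho$, choose $R\ge\rho$ such that $|f_v|<R-1$ whenever $\|e\|\le\rho$. By compactness and continuity of the $g_S$, there is $\varepsilon'\in(0,1)$ such that, for all $z\in Q$ and all $S$,
$$\|r_S(z)\|\le\varepsilon'\quad\Longrightarrow\quad\|x_S-g_S(z_{\setminus S})\|\le\varepsilon/2 .$$
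Take $\varphi$ from Theorem 3.2 with accuracy $\varepsilon'$. Then $\varphi_v>0$ on the face $x_v=R$ and $\varphi_v<0$ on the face $x_v=-R$. So every $S$-equilibrium of $\varphi$ is a zero of $\varphi_S$, and hence lies within $\varepsilon/2$ of $g_S$.

By Brouwer's theorem an $S$-equilibrium exists for every $\|z_{\setminus S}\|\le\rho$. Applying Theorem 3.5 over $\bar G$ with accuracy $\varepsilon/2$ completes the proof. ∎

## E EXACT UNFOLDING

*Proof of Theorem 3.7.* Fix the noise and freeze any set of nodes. Given $x$, the free nodes $y_j^\pm$ are determined in order of increasing $j$. After eliminating them, the equation of $v$ reads $x_v=\Psi_v(x)$.

If no unit of $v$ is frozen, then $m_j=x_v$ and $\hat s_j=s_j$ for all $j$. The last equation in (2) becomes $x_v=(1-\tau)x_v+\tau f_v$, which is equivalent to $x_v=f_v$. This proves the statement about marginalisation.

In general, compare two values of $x$ and put $D:=\|\Delta x\|$. Let $\omega_j\in\{0,\frac12,1\}$ be the fraction of the pair $y_j^\pm$ that is free. From (2),
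$$|\Delta m_j|\le\omega_j|\Delta m_{j-1}|+\varepsilon_j|\Delta\gamma_j|,\qquad|\Delta\hat s_j|\le\frac{|\Delta m_{j-1}|}{2\varepsilon_j}+|\Delta\gamma_j| .$$
We claim that
$$|\Delta m_j|\le\omega_1\cdots\omega_j\,|\Delta x_v|+\frac{j\delta}{n}D,\qquad|\Delta\hat s_j|\le\Lambda^jD .$$
Assume this for all smaller indices. Then $|\Delta\gamma_j|\le L\Lambda^{j-1}D$, so $\varepsilon_j|\Delta\gamma_j|\le\delta D/n$, which gives the first bound. Also $|\Delta m_{j-1}|\le2D$, so
$$|\Delta\hat s_j|\le\big(\varepsilon_j^{-1}+L\Lambda^{j-1}\big)D=\Lambda^jD .$$
This proves the claim.

If at least one unit of $v$ is frozen, then $\omega_1\cdots\omega_n\le\frac12$. Since $\tau\Lambda^n=\delta$, we obtain
$$|\Delta\Psi_v|\le\tfrac12|\Delta x_v|+2\delta D . \tag{4}$$

Split the free observed nodes into the set $P$ of those with a frozen unit and the set $S$ of the others. The equations of $S$ are the original ones, so they are equivalent to $x_S=g_S(z_{\setminus S})$. Substitute this into $\Psi_P$. Then $D\le K\|\Delta x_P\|$, and by (4) the resulting self-map of $\mathbb R^P$ has Lipschitz constant at most
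$$\tfrac12+2\delta K=\tfrac34 .$$
By Banach's theorem it has exactly one fixed point. Hence the intervened system has exactly one solution. ∎
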